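# SievePress: Exact Compression Allocation on M-Convex Landscapes with Subquadratically Many Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-uniform compression distributes a size budget over the $n$ layers of a model, and the cost of searching for a good allocation is the number of candidate models evaluated. The authors of EvoPress showed that layer errors interact, but their $O(n^2)$ evaluation bound covers only additive losses. We consider M-convex losses, a standard non-additive class on which local search over level switches is exact. Here the best known bound has been quadratic since the greedy algorithm of Dress and Wenzel (1990). We break this barrier. If every allocation within the budget has a finite loss and evaluations are noise-free, a randomized algorithm finds an exact minimizer with high probability using $O(n^{2-c})$ expected evaluations, for two levels per layer and a small absolute constant $c>0$. With $m$ levels, the bound is $O(n^{2-c}\log n+n^{3/2}\log^2 m)$. The algorithm only compares losses. As a consequence, a demand query to a gross substitutes valuation can be answered exactly, with high probability, using subquadratically many value queries.

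## 1. Introduction

Post-training compression of large language models increasingly treats layers differently. Most allocation methods score each layer in isolation and minimize the sum of the scores (Frantar & Alistarh, 2022; Men et al., 2024). For a fixed number of levels this takes $O(n)$ evaluations, but it is only guaranteed to be right when errors add up.

Sieberling et al. (2025) demonstrated that errors do not add up. Their method, EvoPress, therefore evaluates whole models and searches by *level switches*, which compress one layer more and another less. Table 1 shows the kind of interaction that defeats scoring.

**Table 1.** Two of four blocks are dropped. Dropping block $i$ costs $i$, and dropping both of the redundant blocks 1 and 2 costs another 10. This loss is M-convex, and scoring selects its worst allocation.

| Dropped blocks | 1,2 | 1,3 | 1,4 | 2,3 | 2,4 | 3,4 |
|---|---|---|---|---|---|---|
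| Sum of scores | **3** | 4 | 5 | 5 | 6 | 7 |
| Loss | 13 | **4** | 5 | 5 | 6 | 7 |

Search has a price. When $k$ of $n$ blocks are kept, there are $k(n-k)$ switches. The convergence theorem for EvoPress gives $O(k(n-k))$ evaluations, and only for additive losses. Once layers interact, a quadratic cost looks unavoidable: any single switch might be the improving one, and every accepted switch can change the value of all the others.

**Contribution.** We prove that the quadratic cost can be avoided for every finite-valued M-convex loss. Our algorithm, SievePress, finds the exact optimum with high probability using $O(n^{2-c})$ expected noise-free evaluations. At a constant compression ratio, the entire search is thus asymptotically cheaper than inspecting the neighborhood of one model. The bound does not depend on the strength of the interactions or on the gaps between loss values.

To our knowledge, this is the first subquadratic bound for exact optimization of finite-valued valuated matroids or gross substitutes valuations. Finiteness is necessary, since $\Omega(k(n-k))$ evaluations are required without it. The constant $c$ given by our proof is very small, so the result concerns what is possible and is not yet a practical speedup.

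## 2. Related Work

**Dynamic Compression.** Score-based methods include SPDY (Frantar & Alistarh, 2022) and ShortGPT (Men et al., 2024). We take the problem formulation from Sieberling et al. (2025). Their theorem bounds the expected number of generations by $O(k(n-k)/\lambda)$ for additive losses and $\lambda=O(n/\log n)$ offspring.

**M-Convex Minimization.** With two levels, M-convex functions are, up to sign, the valuated matroids of Dress & Wenzel (1990). Their greedy algorithm uses $O(k(n-k))$ evaluations and is the closest earlier result. Murota (2003) develops the general theory, and Paes Leme (2017) surveys algorithms for gross substitutes.

For many levels and general domains, the known algorithms use domain reduction (Shioura, 1998) or scaling (Shioura, 2004; Tamura, 2005). The scaling algorithms need $O(n^3\log(L/n))$ evaluations on a domain of diameter $L$. Oki & Sakaue (2023; 2024) study warm starts and noisy evaluations, and Kupfer et al. (2020) study approximation in few parallel rounds. None of these gives an exact subquadratic bound.

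**Sampling and Screening.** Our outer loop follows the sample-and-filter scheme of Clarkson (1995) and Karger et al. (1995), and uses its sampling lemma (see Gärtner & Welzl, 2001). Applied directly, that scheme remains quadratic, because filtering one element takes one evaluation per possible switch. The new part is a faster filter. It draws on the idea of group testing (Dorfman, 1943) and on error amplification in the style of Moore & Shannon (1956).

## 3. Method

**Search Space.** There are $n$ units, each available at $m\ge2$ levels, and all level steps have the same size. A *profile* is a vector $x\in\{0,\dots,m-1\}^n$ with $\sum_i x_i=k$. Every profile has a loss $f(x)\in\mathbb R$, and one evaluation returns this loss exactly. We count evaluations only.

**Fitness Environment.** The loss is *M-convex* if, for all profiles $x,y$ and every $i$ with $x_i>y_i$, there is a $j$ with $x_j<y_j$ such that

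$$f(x)+f(y)\ \ge\ f(x-e_i+e_j)+f(y+e_i-e_j).\tag{1}$$

A profile with no improving switch is then globally optimal. The class contains every sum $\sum_G\varphi_G(\sum_{i\in G}x_i)$ of convex functions over groups that are pairwise nested or disjoint, such as modules, blocks and stages. It also contains losses defined by optimally assigning tasks to the retained units (Murota, 2003). The algorithm is given no such description.

**Algorithm.** For $m=2$, a profile is a $k$-set. Arrange the switches at a set $B$ in a table, with a row for each unit in $B$ and a column for each unit outside it. A *violator* is a column containing an improving switch.

> **Algorithm 1: SievePress.** Let $Z$ be a small power of $n$.
>
> 1. Temporarily fill all but $Z$ of the open positions with arbitrary units.
> 2. Repeat a constant number of times: optimize the $Z$ positions over a random sample of candidates, **screen** the other candidates for violators, and keep only the sample optimum and the output of the screen.
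> 3. Optimize over the surviving candidates and accept these $Z$ units permanently.
> 4. Return to Step 1. When fewer than $Z$ positions are open, finish greedily.

Direct screening takes $Z$ evaluations per column. We use $O(Z^{0.955}\log^2 n)$, after preprocessing that is shared by the columns.

**Design Considerations.** The screen looks at which rows the sampled columns would prefer to replace.

- If these preferences are *concentrated* on few rows, then even an exceptional violator is likely to improve on one of those rows or on a random row. Most rows can be ignored.
- If they are *spread*, then many switches can be applied together without disturbing one another. Each evaluation then tests many rows at once.

**Convergence.** This dichotomy gives our main results.

**Theorem 3.1.** *There are an absolute constant $c>0$ and a randomized algorithm with the following property. For $m=2$, every $k$, and every real-valued M-convex loss on at most $n$ units, the algorithm returns a minimizer with probability at least $1-n^{-2}$ and uses an expected*
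$$O(n^{2-c})\ \text{evaluations.}$$

**Theorem 3.2.** *For every $m\ge2$, a minimizer of a real-valued M-convex loss can be found with probability at least $1-1/n$ using an expected $O(n^{2-c}\log n+n^{3/2}\log^2 m)$ evaluations.*

**Discussion.** The proofs are in Appendices A and B. Both algorithms evaluate only profiles that meet the budget, and they use only the order of the losses. The theorems therefore also hold for strictly increasing transformations of M-convex losses.

They fail if infinite losses are allowed. Give a known set $B$ loss $0$, one unknown neighbor loss $-1$, and every other set loss $+\infty$. This function satisfies (1) on its domain, and finding the neighbor is unstructured search among $k(n-k)$ possibilities. In compression, every profile is a model that can be run, so finiteness is a natural assumption.

## 4. Applications

### 4.1 Application 1: Compression Allocation

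Depth pruning has $m=2$, and unstructured sparsity with a common step size is an instance with larger $m$. For fixed $m$ and an M-convex loss, both can be solved exactly, with high probability, using subquadratically many evaluations.

Uniform single-switch mutation cannot achieve this at a constant compression ratio, even for additive losses. With $m=2$, each offspring equals a given optimum with probability at most $1/(k(n-k))$.

### 4.2 Application 2: Demand Queries

**Corollary 4.1.** *Let $v$ be a gross substitutes valuation on $n$ items, let $p$ be a price vector, and let $k\le n$. With probability at least $1-n^{-2}$, a set maximizing $v(S)-p(S)$ subject to $|S|\le k$ can be found using an expected $O(n^{2-c})$ value queries.*

*Proof.* Gross substitutes valuations are M$^\natural$-concave (Fujishige & Yang, 2003). Thus $p(S)-v(S)$ satisfies (1) after adding the slack coordinate $k-|S|$. Replace this coordinate by $k$ binary copies (Lemma B.3) and apply Theorem 3.1 to at most $2n$ units. ∎

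## 5. Conclusion

M-convex interactions between layers do not force a quadratic search. The true evaluation complexity remains open, as does the question of whether randomness is necessary. We have not treated minibatch noise, and we do not claim that measured language-model losses satisfy (1) exactly.

## References

- Clarkson, K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- Dorfman, R. The detection of defective members of large populations. *Ann. Math. Statist.*, 1943.
- Dress, A. W. M. and Wenzel, W. Valuated matroids: A new look at the greedy algorithm. *Appl. Math. Lett.*, 1990.
- Frantar, E. and Alistarh, D. SPDY: Accurate pruning with speedup guarantees. *ICML*, 2022.
- Fujishige, S. and Yang, Z. A note on Kelso and Crawford's gross substitutes condition. *Math. Oper. Res.*, 2003.
- Gärtner, B. and Welzl, E. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.
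- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Karger, D. R., Klein, P. N., and Tarjan, R. E. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 1995.
- Kupfer, R., Qian, S., Balkanski, E., and Singer, Y. The adaptive complexity of maximizing a gross substitutes valuation. *NeurIPS*, 2020.
- Men, X. et al. ShortGPT: Layers in large language models are more redundant than you expect. Preprint, 2024.
- Moore, E. F. and Shannon, C. E. Reliable circuits using less reliable relays. *J. Franklin Inst.*, 1956.
- Murota, K. *Discrete Convex Analysis*. SIAM, 2003.
- Oki, T. and Sakaue, S. Faster discrete convex function minimization with predictions: The M-convex case. arXiv:2306.05865, 2023.
- Oki, T. and Sakaue, S. No-regret M$^\natural$-concave function maximization. arXiv:2405.12439, 2024.
- Paes Leme, R. Gross substitutability: An algorithmic survey. *Games Econ. Behav.*, 2017.
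- Shioura, A. Minimization of an M-convex function. *Discrete Appl. Math.*, 1998.
- Shioura, A. Fast scaling algorithms for M-convex function minimization with application to the resource allocation problem. *Discrete Appl. Math.*, 2004.
- Sieberling, O., Kuznedelev, D., Kurtic, E., and Alistarh, D. EvoPress: Accurate dynamic model compression via evolutionary search. *ICML*, 2025. arXiv:2410.14649.
- Tamura, A. Coordinatewise domain scaling algorithm for M-convex function minimization. *Math. Program.*, 2005.

## A. Convergence Proof of SievePress

We identify binary profiles with sets. Adding $\epsilon\sum_{i\in S}2^i$ to $f(S)$, for a sufficiently small $\epsilon>0$, preserves (1) and breaks ties by a rule that the algorithm can apply itself. We may therefore assume that all losses are distinct.

An *instance of rank $z$* is an M-convex function on all $z$-subsets of a ground set. These subsets are called *bases*. Deleting elements gives another instance. So does *freezing* elements, which means including them in every evaluation and omitting them from the notation.

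Let $\operatorname{opt}(S\mid D)$ be the best base $B$ with $D\subseteq B\subseteq S$, and let $\operatorname{opt}(S)=\operatorname{opt}(S\mid\emptyset)$.

At a base $B$, a column $e\notin B$ *improves on* a row $x\in B$ if $f(B-x+e)<f(B)$. The column ranks the rows by increasing $f(B-x+e)$, and the first row is its *favorite*. A violator $w$ with favorite $x$ satisfies $\operatorname{opt}(B+w)=B-x+w$.

### A.1 A Warm-Up Argument: From Screening to Optimization

We begin with standard consequences of the exchange property.

**Lemma A.1.** *Whenever the optima are defined:*

*(a) If $D\subseteq D'$, then $\operatorname{opt}(S\mid D')\setminus D'\subseteq\operatorname{opt}(S\mid D)$.*

*(b) If $S'\subseteq S$, then $\operatorname{opt}(S\mid D)\cap S'\subseteq\operatorname{opt}(S'\mid D)$.*

*(c) If $S\supseteq B$ contains no violator of $B$, then $\operatorname{opt}(S)=B$.*

*Proof.* Let $O=\operatorname{opt}(S\mid D)$, and let $O'$ be the other optimum. If (a) fails, apply (1) to an element of $O'\setminus(O\cup D')$. If (b) fails, apply it to an element of $(O\cap S')\setminus O'$. In each case, both exchanged bases satisfy their respective constraints. Both are therefore strictly worse than before, which contradicts (1).

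For (c), part (b) shows that any $e\in\operatorname{opt}(S)\setminus B$ would lie in $\operatorname{opt}(B+e)$. ∎

By (a), the best completion of any $z-1$ elements belongs to the optimum. Freezing it and repeating finds $\operatorname{opt}(S)$ with at most $z|S|$ evaluations. We call this procedure *greedy*.

A *screening task* consists of a base $B$, a set $W$ of columns, and a set $N\subseteq W$ of non-violators given by a membership test. Initially, $N$ contains all non-violators in $W$. An *$(\varepsilon,s)$-screen* returns a subset of $W$ such that:

- each violator is omitted with probability at most $\varepsilon$;
- the expected number of returned members of $N$ is at most $\varepsilon|N|+s$.

**Lemma A.2.** *For $\varepsilon\le1/2$, four calls to an $(\varepsilon,s)$-screen, each on a subset of $W$, give a $(4\varepsilon^2,4s)$-screen.*

*Proof.* Take the union of two independent runs. Run the screen twice on this union, and take the union again. A violator is lost with probability at most $2\varepsilon^2$. The expected number of surviving members of $N$ is at most $2\varepsilon(2\varepsilon|N|+2s)+2s$. ∎

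Sections A.2–A.5 prove the following statement.

**Proposition A.3.** *There is an absolute integer constant $b\ge2$ such that instances of rank $Z$ on at most $2^{\sqrt Z}$ elements admit a $(1/16,Z^b)$-screen using an expected $O(Z^{0.955}|W|+Z^b)$ evaluations.*

**Proof of Theorem 3.1.** For bounded $n$, use greedy. Otherwise put $Z=\lfloor n^{1/(2b+2)}\rfloor$. Applying Lemma A.2 a total of $\lceil\log_2(2\log_2 n)\rceil$ times gives an $(n^{-4},O(Z^b\log^2 n))$-screen, at $O(\log^2 n)$ times the cost.

Consider first an instance of rank $Z$, and let $U$ be its ground set. Repeat the following $b+2$ times, stopping early if $|U|\le Z^2$:

1. Sample a uniform $Z^2$-subset $Y\subseteq U$ and compute $B=\operatorname{opt}(Y)$ greedily.
2. Screen $U\setminus Y$ at $B$, and replace $U$ by $B$ together with the output.

By Lemma A.1(b), each element of $\operatorname{opt}(U)$ is in $B$ or is a violator outside $Y$. It is therefore lost with probability at most $n^{-4}$ per repetition.

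A violator $e$ belongs to $\operatorname{opt}(Y+e)$. For uniform $e\in U\setminus Y$, this has probability $Z/(Z^2+1)$ by symmetry. The new set thus has expected size at most $|U|/Z+O(Z^b\log^2 n)$. The final set has expected size $O(\sqrt n)$, and we solve it greedily. The total expected cost is $O(nZ^{0.955}\log^2 n)$.

For a general instance, freeze arbitrary elements until the rank is $Z$. By Lemma A.1(a), the optimum of the resulting instance consists of $Z$ elements of the original optimum. Freeze these permanently, release the arbitrary elements, and repeat. Once the rank is below $Z$, finish greedily.

There are at most $n/Z$ batches, so the expected cost is
$$O(n^2Z^{-0.045}\log^2 n+nZ)=O(n^{2-c}).$$
A union bound over the optimal elements of all batches gives failure probability $O(n^{-3})$. ∎

### A.2 Two Exchange Lemmas

The first lemma says that a violator survives the forced insertion of non-violators as long as its favorite row survives.

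**Lemma A.4.** *Let $Q$ be a set of non-violators of $B$, let $D\subseteq Q$ with $|D|\le|B|$, and put $B_D=\operatorname{opt}(B\cup Q\mid D)$. Then $B_D\setminus D\subseteq B$. If a violator $w$ of $B$ has its favorite $x$ in $B_D$, then*
$$\operatorname{opt}((B\cup Q)+w\mid D)=B_D-x+w.$$

*Proof.* Lemma A.1(c) gives $\operatorname{opt}(B\cup Q)=B$, and part (a) gives the first claim. By (b), $\operatorname{opt}((B\cup Q)+w)$ is contained in $B+w$, so it equals $B-x+w$. The optimum constrained to contain $D$ then omits $x$ by (a), and it is contained in $B_D+w$ by (b). ∎

For the second lemma, fix a set $C$ of $z-2$ elements and write $[ab]=f(C+a+b)$. For distinct elements outside $C$, inequality (1) gives

$$[ab]+[cd]\ \ge\ \min\{[ac]+[bd],\ [ad]+[bc]\}.\tag{2}$$

**Lemma A.5.** *Suppose that $[ux]<[uy]$.*

*(a) If $[uw]<[ux]$, then $[wx]<[xy]$ or $[wy]<[xy]$.*

*(b) If $[uw]<[ux]$ and $[xy]<[uy]$, then $[wx]<[ux]$ or $[wy]<[uy]$.*

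*(c) If $[ux]<[ue]$ and $[ey]<[xy]$, then $[ex]<[xy]$.*

*Proof.* Parts (a) and (b) follow from
$$[uw]+[xy]\ge\min\{[ux]+[wy],\ [uy]+[wx]\}.$$
For (a), use $[uw]<[ux]<[uy]$. For (b), note that the left side is less than $[ux]+[uy]$.

For (c), we have $[ey]+[ux]<[ue]+[xy]$. So (2) forces $[uy]+[ex]\le[ey]+[ux]$, and hence $[ex]<[ey]<[xy]$. ∎

### A.3 Concentrated Preferences

From now on $Z$ is large, since bounded $Z$ can be screened directly. The notation $o(1)$ refers to $Z\to\infty$. Fix
$$\delta=1/64,\qquad K=1024,\qquad \mu=\delta^2/(10^4K),\qquad M=Z^3.$$
In this section and the next, the instance has rank $z\in[Z^{0.91}/16,\,Z]$, and $P$ is a *pool* of $M$ elements.

Put $p=z/(\delta M)$. A *sample base* is $B'=\operatorname{opt}(Y)$, where $Y$ contains each element of $P$ independently with probability $p$. It is undefined if $|Y|<z$, which has probability $o(1)$.

Each non-violator of $B'$ in $P\setminus B'$ *nominates* its $K$ highest-ranked rows. A row is *popular* if it receives at least $\delta/p$ nominations. The base is *spread* if more than $z/32$ rows are popular.

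Let $H$ consist of the popular rows together with a uniformly random set of $\lfloor z/32\rfloor$ rows. If $B'$ is not spread, then $|H|\le z/16$.

**Lemma A.6.** *(a) The expected number of violators of $B'$ in $P$ is at most $\delta M$, counting zero when $B'$ is undefined.*

*(b) Fix $w\notin P$ with $w\in\operatorname{opt}(P+w)$. The probability that $B'$ is defined and $w$ improves on no row of $H$ at $B'$ is at most $3\delta$.*

*Proof.* (a) For each $e\in P$,
$$\Pr[e\notin Y,\ e\in\operatorname{opt}(Y+e)]=\frac{1-p}{p}\Pr[e\in\operatorname{opt}(Y)].$$
Summing over $e$ gives at most $z/p=\delta M$.

(b) When $|Y|\ge z-1$, Lemma A.1(b) gives $\operatorname{opt}(Y+w)=G+w$ for some $G\subseteq Y$. Condition on $G$. By Lemma A.1(c), this event says exactly that $G\subseteq Y$ and that $Y$ contains no violator of $G+w$.

List the non-violators of $G+w$ in $P\setminus G$ as $x_1,x_2,\dots$, in increasing order of $f(G+x_j)$. Under the conditioning, they still belong to $Y$ independently with probability $p$. Put $B_j=G+x_j$. Lemma A.1(b) gives $G\subseteq B'$, so $B'=B_j$ for the first $j$ with $x_j\in Y$. Each index therefore occurs with probability at most $p$.

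Call $j$ *weak* if $w$ improves on fewer than $K/2$ rows of $G$ at $B_j$. We claim that, for weak indices $j<l$, the column $x_l$ nominates $x_j$ at $B_j$.

First, $\operatorname{opt}(G+x_j+x_l+w)=G+w$. By Lemma A.1(b), $\operatorname{opt}(G+x_j+x_l)$ contains $G$, so it equals $B_j$. Thus $x_l$ is a non-violator of $B_j$.

Second, suppose that $x_l$ ranks a row $u\in G$ above $x_j$. Apply Lemma A.5(b) with $C=G-u$, $x=x_j$ and $y=x_l$. It shows that $w$ improves on $u$ at $B_j$ or at $B_l$. Since both indices are weak, there are fewer than $K$ such rows $u$. This proves the claim.

Hence $x_j$ is popular at $B_j$ for all weak indices $j$ except the last $\lceil\delta/p\rceil$. The exceptions have total probability at most $\delta+p\le2\delta$. For every other weak index, $w$ improves on the popular row $x_j$.

If $j$ is not weak, the random part of $H$ misses all rows on which $w$ improves with probability at most $(63/64)^{K/2}\le\delta$. ∎

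### A.4 Spread Preferences

**Lemma A.7.** *Given a spread base $B'\subseteq P$, we can use $Z^{O(1)}$ evaluations to construct a set $R^*\subseteq B'$ with $\mu z\le|R^*|\le z/2$ and a random test with the following properties.*

1. *Testing a column costs $O(Z^{0.91})$ expected evaluations.*
2. *With probability $1-o(1)$, at least $\mu M$ elements of $P$ pass.*
3. *For each fixed $w\notin P$, the probability that $w$ both passes and improves on a row of $R^*$ at $B'$ is $o(1)$, uniformly in $w$.*
4. *Given the instance, the realized test is specified by at most $Z^2$ bits.*

*Proof.* **Step 1: Separate classes.** Select each row independently with probability $1/K$. For a selected popular row $x$, let $E_x$ consist of its nominators that nominate no other selected row.

Given that $x$ is selected, each nominator qualifies with probability $(1-1/K)^{K-1}\ge1/3$. So at least a sixth of them qualify with probability at least $1/5$. The expected number of selected popular rows for which this happens is at least $z/(160K)$.

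Fix a selection attaining this number, and set one of these rows aside as the *hub* $u$. We obtain a set $R\subseteq B'-u$ of $r\ge z/(400K)$ rows with disjoint classes $E_x$. Trim each class to size $q=\lceil\delta^2M/(6z)\rceil$. Every member of $E_x$ is a non-violator of $B'$ whose highest-ranked row in $R$ is $x$.

Given representatives $y_x\in E_x$ and a set $X\subseteq R$, write
$$y_X=\{y_x:x\in X\},\qquad B(X)=(B'\setminus X)\cup y_X,\qquad T(X)=B(X)-u.$$

**Step 2: Switches can be combined.** Let $X\subseteq R'\subseteq R$, and freeze $B'\setminus R'$. Let $Q\supseteq y_X$ be any set of non-violators of $B'$.

Forcing one element $y_x$ into the optimum over $R'\cup Q$ gives $R'-x+y_x$, by Lemma A.4 and the choice of $E_x$. By Lemma A.1(a), forcing all of $y_X$ leaves a free part inside $R'\setminus X$. By cardinality, the constrained optimum is $B(X)$.

For $x\in R'\setminus X$, it follows that no non-violator of $B'$ improves on $x$ at $B(X)$. In particular, $y_x$ does not. By Lemma A.4, a column $w$ that improves on $x$ at $B'$ and ranks $x$ first within $R'$ still improves on $x$ at $B(X)$.

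Define the reference loss $\rho=f(T(X)+y_x)$. Lemma A.5(a) and (c), applied with $C=B(X)-u-x$, now give

$$\min\{f(T(X)+w),\ f(T(X+x)+w)\}<\rho\tag{3}$$

for such a column $w$, and

$$f(T(X+x)+e)<\rho\ \Longrightarrow\ f(T(X)+e)<\rho\tag{4}$$

for every non-violator $e$ of $B'$ outside $y_{X+x}$.

**Step 3: Find rows whose reference is hard to beat.** Put $\eta=r^{-0.1}$ and $\alpha=r^{-0.3}$. Choose all representatives independently and uniformly. Let $\sigma\subseteq R$ contain each row independently with probability $\alpha$.

For $I\subseteq R$, let $E_I=\bigcup_{x\in I}E_x$. For $x\notin X$, call the pair $(x,X)$ *sharp for $I$* if at most $4\eta rq$ columns $e\in E_I\setminus T(X)$ satisfy
$$f(T(X)+e)<f(T(X)+y_x).$$
Let $v_I(x)$ be the probability that $(x,\sigma-x)$ is sharp for $I$.

Suppose that $|I|\ge r/2$. Order $E_I$ by $f(T(\sigma)+e)$, placing members of $T(\sigma)$ last. Among the first $\lceil4\eta rq\rceil$ elements, at most $q|\sigma|$ belong to classes of rows in $\sigma$. For $x\notin\sigma$, the representative $y_x$ is uniform in $E_x$ and independent of $T(\sigma)$. Taking expectations yields
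$$q\sum_{x\in I}v_I(x)\ \ge\ (4\eta-\alpha)rq\ \ge\ 3\eta rq.$$
So some $x\in I$ has $v_I(x)\ge3\eta$.

Start with $I=R$. Estimate every $v_I(x)$ within $\eta/2$ and remove the row with the largest estimate. Do this $\lfloor r/2\rfloor$ times, using $r$ fresh samples each time. By Hoeffding's inequality, all estimates are accurate with probability $1-o(1)$, and we assume this from now on.

Let $R^*$ be the set of removed rows, and put $E=E_I$ for the final $I$. Then $|R^*|\ge\mu z$ and $|E|\ge rq/2$. From here on, "sharp" refers to this final $I$. Shrinking $I$ preserves sharpness, so $v_I(x)\ge2\eta$ for every $x\in R^*$.

**Step 4: The test.** Put $J=\lceil r^{0.11}\rceil$ and $\ell=\lceil r^{0.8}\rceil$. In each of $J$ independent trials, draw fresh representatives and a fresh set $\sigma$. Also give each row of $R^*$ an independent uniform color in $\mathbb Z_\ell$. Let $X_j$ be the union of $\sigma$ and the rows of color $j$.

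In a trial, a row $x\in R^*$ of color $j$ has two *readings*, indexed by $i\in\{j,j+1\}$. A reading is sharp if $(x,X_i-x)$ is sharp. A sharp reading *flags* a column $e$ if
$$f(T(X_i)+e)<f(T(X_i-x)+y_x).$$
Sharpness and the right-hand sides are computed in advance. All flags for a column are then determined by $J\ell=O(r^{0.91})$ evaluations.

Let $n_x$ be the total number of sharp readings of $x$, and let $A$ be the union of the $J$ sets $\sigma$. A row $x\in R^*\setminus A$ is *suspicious* for $e$ if at least $n_x/8$ of its readings flag $e$.

Elements of $B'$ and representatives used in a trial fail automatically. Any other column passes if both of the following hold:

- at most $64\eta r$ rows are suspicious for it;
- it improves on no suspicious row and on no row of $A$ at $B'$.

We check the second condition directly, and only when the first holds. Since $\mathbb E|A|\le J\alpha r=O(r^{0.81})$, Property 1 follows. The test is specified by $O(Jr+z)$ elements, colors and bits. The ground set has at most $2^{\sqrt Z}$ elements, so Property 4 follows as well.

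**Step 5: Sharp readings are frequent.** Fix $x\in R^*$. In either of its readings, the set $X_i-x$ has the law of $\sigma-x$, except that rows of $R^*-x$ are included with probability $\alpha+(1-\alpha)/\ell$. The $\chi^2$-divergence of this product law from the original one is at most
$$\left(1+\frac1{\alpha\ell^2}\right)^r-1\le2r^{-0.3}.$$
Their total variation distance is therefore at most $r^{-0.15}\le\eta$. Each reading is thus sharp with the same probability $v_x\ge\eta$.

Since $Jv_x\ge r^{0.01}$, Chernoff bounds over the trials give $0<n_x\le4Jv_x$ for all $x\in R^*$, with probability $1-o(1)$.

**Step 6: Many columns pass.** Consider the members of $E$ that do not fail automatically. By (4), a sharp reading of a row outside $A$ flags at most $4\eta rq\le8\eta|E|$ of them. When $n_x>0$, the row $x$ is therefore suspicious for at most $64\eta|E|$ of them.

Since $|R^*|\le r/2$, at most $|E|/2$ of these columns have more than $64\eta r$ suspicious rows. The others pass, because they are non-violators. At least
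$$\frac{|E|}2-Jr\ \ge\ \frac{\delta^2M}{9600K}-Jr\ \ge\ \mu M$$
columns pass, which proves Property 2.

**Step 7: Violators fail.** Suppose that $w$ improves on a row of $R^*$ at $B'$, and let $x$ be its highest-ranked row in $R^*$. This row is fixed before the trials are drawn.

Call a trial *revealing* if its set $\sigma$ contains a row on which $w$ improves at $B'$. Give a sharp reading of $x$ one *credit* if it flags $w$ or if its trial is revealing.

In a non-revealing trial, $x\notin\sigma$ and $w$ ranks $x$ first in $R'=R^*\cup\sigma$. So (3) applies. Write $X=X_i-x$. One reading evaluates $w$ against $T(X+x)$, and the other against $T(X)$. The joint law of $\sigma$, $X$ and the representatives is the same for both readings. By (3), the expected number of credits per trial is therefore at least $v_x$.

With probability $1-o(1)$, there are at least $Jv_x/2\ge n_x/8$ credits in total. If some trial is revealing, then $w$ fails the check on $A$. Otherwise $x\notin A$ and every credit is a flag. Then $x$ is suspicious, and $w$ fails again. This proves Property 3. ∎

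### A.5 The Main Argument

The test concerns rows of an auxiliary base. The next lemma transfers its conclusion to the base being screened.

**Lemma A.8.** *Let $B'$ be a base consisting of non-violators of $B$, and let $R^*\subseteq B'$. Put $D=B'\setminus R^*$ and*
$$R_0=\operatorname{opt}(B\cup B'\mid D)\setminus D.$$
*Then $R_0\subseteq B$ and $|R_0|=|R^*|$. Every violator $w$ of $B$ whose favorite is in $R_0$ improves on a row of $R^*$ at $B'$.*

*Proof.* Lemma A.4 with $Q=B'$ gives $R_0\subseteq B$ and $w\in\operatorname{opt}((B\cup B')+w\mid D)$. By Lemma A.1(b), $w\in\operatorname{opt}(B'+w\mid D)$. ∎

**Proof of Proposition A.3.** We define the screen recursively, keeping the top rank $Z$ fixed. Tasks of rank at most $Z^{0.91}$ are screened directly. For a task $(B,W,N)$ of larger rank $z$, we build a screen with error $1/8$ and apply Lemma A.2 to reduce the error to $1/16$.

**Construction.** Grow a binary tree of depth at most $\Delta=\lceil34/(\delta\mu^2)\rceil$. A node $\nu$ has free rows $B_\nu\subseteq B$ and columns $W_\nu\subseteq W$. The rows in $B\setminus B_\nu$ are frozen. Put $N_\nu=N\cap W_\nu$. The root is $(B,W)$, and each node is processed as follows.

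1. If $|B_\nu|\le z/16$, screen $(B_\nu,W_\nu,N_\nu)$ recursively and stop. Otherwise, if the depth is $\Delta$, output $W_\nu$ and stop.
2. Mark each column independently with probability $\theta=Z^{-0.09}$, and test the marked columns for membership in $N$. If fewer than $M$ members are found, output $W_\nu$ and stop. Otherwise, choose $M$ of them uniformly as the pool $P$. Pool columns are discarded, meaning that they are neither output nor passed on.
3. Draw $Z$ independent sample bases. If one is spread, construct its test by Lemma A.7 and the set $R_0\subseteq B_\nu$ by Lemma A.8. Send the passing columns to a child with free rows $B_\nu\setminus R_0$. Send the others to a child with free rows $B_\nu$.
4. If none is spread, draw a fresh sample base $B'$. If it is undefined or spread, output the remaining columns. Otherwise, freeze $B'\setminus H$ and screen the remaining columns recursively at the base $H$. For this call, restrict $N$ to columns that are also non-violators of the new task.

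The screen returns the union of all outputs. The leaves have disjoint column sets, and every recursive call has rank at most $z/16$.

**Violators survive.** Follow a violator $w$ down the tree. In Step 3, it remains a violator unless it passes the test and has its favorite in $R_0$. By Lemmas A.7 and A.8, this has probability $o(1)$ at each of at most $\Delta$ nodes.

The column reaches Step 4 at most once. If it is still a violator there, then $w\in\operatorname{opt}((B_\nu\cup P)+w)$, because $\operatorname{opt}(B_\nu\cup P)=B_\nu$. Hence $w\in\operatorname{opt}(P+w)$ by Lemma A.1(b). The sample in Step 4 is fresh, so Lemma A.6(b) applies conditionally on the past.

Including the recursive call, $w$ is omitted with probability at most
$$o(1)+3\delta+\tfrac1{16}\le\tfrac18.$$

**Few members of $N$ survive.** A binomial variable $X$ with parameters $(t,\theta)$ satisfies $\mathbb E[1/(X+1)]\le1/((t+1)\theta)$, and hence $t\Pr[X<M]\le M/\theta$. Stopping in Step 2 therefore contributes at most $Z^4$ members of $N$ per node in expectation.

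Otherwise, $P$ is a uniform $M$-subset of $N_\nu$. Hoeffding's (1963) bound for sampling without replacement says that the density of a fixed set in $P$ differs from its density in $N_\nu$ by more than $\mu/2$ with probability at most $2e^{-\mu^2M/2}$. There are only $2^{O(Z^2)}$ possible tests and bases, whereas $M=Z^3$. So, with probability $1-o(1)$, the densities agree within $\mu/2$ for the passing set of every test and the violator set of every base.

If a sample base is spread with probability $\pi$, then Step 4 is reached and draws a spread base with probability $(1-\pi)^Z\pi\le1/Z$.

The tree has a bounded number of nodes. Thus, with probability $1-o(1)$, all pools have accurate densities, all tests pass at least $\mu M$ pool elements, and every execution of Step 4 makes its recursive call. The complementary event contributes $o(1)|N|$ to the expected output. Three contributions remain.

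- *Depth limit.* Suppose that $t$ members of $N$ reach depth $\Delta$. At every earlier depth, the nodes that apply a test contain at least $t$ members of $N$. At least a $\mu/2$ fraction of them pass or are discarded. Each pass removes at least $\mu z/16$ rows, so a column passes or is discarded at most $17/\mu$ times. Hence $\Delta\mu t/2\le17|N|/\mu$, which gives $t\le\delta|N|$.
- *New violators.* In Step 4, Lemma A.6(a) and the accuracy of the pool show that at most $2\delta|N_\nu|$ members of $N_\nu$ violate $B'$ in expectation. Summing over the leaves gives at most $2\delta|N|$.
- *Recursive calls.* These return an expected total of at most $|N|/16$ further members of $N$, plus their additive terms.

The coefficient of $|N|$ is at most $3\delta+1/16+o(1)\le1/8$, as required.

**Cost.** Membership in $N$ is decided by checking a column against bases along the current chain of recursive calls. Their ranks decrease geometrically, so one check costs $O(Z)$ evaluations. Each node therefore costs an expected $O(Z^{0.91})$ evaluations per column, plus $Z^{O(1)}$ for its pool.

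A column visits at most $\Delta+1$ nodes and enters at most one recursive call per tree. Including amplification, the expected cost per column satisfies
$$g(z)\le4g(z/16)+O(Z^{0.91}).$$
There are at most $\lceil\log_{16}Z^{0.09}\rceil$ levels of recursion, so $g(Z)=O(Z^{0.955})$.

The additive cost and the additive term in the output size both satisfy
$$s(z)\le2^{\Delta+3}\bigl(s(z/16)+Z^{O(1)}\bigr).$$
Since $\Delta$ is an absolute constant, both are at most $Z^b$ for an absolute constant $b$. ∎

## B. Extension to Many Levels

We reduce Theorem 3.2 to Theorem 3.1 by a batched form of the domain reduction of Shioura (1998). Ties are again broken by a small linear perturbation.

Restricting profiles to a box, translating them and reflecting them all preserve (1). After dropping fixed coordinates, we may therefore write the current box as $[0,w]$ with every $w_i\ge1$. Let $k$ be its budget, let $\Omega=\sum_iw_i$ be its total width, and let $x^*$ be its minimizer.

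**Lemma B.1.** *(a) If $y$ is optimal in a sub-box $[l,w]$ and $y_i>l_i$, then $x_i^*\ge y_i$.*

*(b) If $y$ is optimal in a sub-box $[0,h]$ and $y_i<h_i$, then $x_i^*\le y_i$.*

*(c) If $x$ is a profile in the box and $x_j^*>x_j$, then $f(x-e_i+e_j)<f(x)$ for some $i$ with $x_i>x_i^*$.*

*Proof.* If (a) or (b) fails, apply (1) to $x^*$ and $y$ at coordinate $i$. Both exchanged profiles stay in their respective boxes, so both become strictly worse. This is a contradiction. For (c), apply (1) to $x^*$ and $x$ at $j$. The profile $x^*$ becomes worse, so $x$ becomes better. ∎

**Lemma B.2.** *Suppose that $\min(k,\Omega-k)\ge16n$, and let $d\ge1$ be an integer. We can find a box containing $x^*$ with total width at most $31\Omega/32$ in at most $\lceil n/d\rceil$ steps. Each step uses at most $n$ evaluations and solves one instance on at most $d$ coordinates.*

*Proof.* Reflect so that $k\ge\Omega/2$. Start with $I=\emptyset$, and repeat the following while $\sum_{i\in I}w_i<\Omega/4$.

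Choose a profile $x$ with $x_i=w_i$ on $I$ and $\lfloor w_i/4\rfloor\le x_i\le w_i-1$ elsewhere. It exists because these lower bounds sum to at most $\Omega/2$ and these upper bounds sum to at least $\Omega-n$.

Choose $t$ with $x_t\ge1$, and evaluate $a_j=f(x-e_t+e_j)$ for every $j\notin I$. Let $G$ consist of the $d$ coordinates with the smallest values, or all remaining coordinates if there are fewer.

For $i\in G$ with $x_i\ge1$ and for $j\notin I\cup G$,
$$a_i+f(x-e_i+e_j)\ge a_j+f(x).$$
This is an identity when $i=t$. Otherwise it follows from (1), applied to $x-e_t+e_i$ and $x-e_i+e_j$ at coordinate $i$. Since $a_j\ge a_i$, no switch from $G$ to a coordinate outside $G$ improves $x$.

Let $y$ be optimal subject to $y_j\ge x_j$ for all $j\notin G$. Lemma B.1(c), applied in this sub-box, shows that $y=x$ outside $G$. So $y$ is found by solving an instance on $G$. By Lemma B.1(a), $x_i^*\ge y_i$ on $G$. Record these lower bounds and add $G$ to $I$.

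The bounds recorded in this step sum to $\sum_{i\in G}x_i\ge\sum_{i\in G}(w_i/4-1)$. When the loop ends, all recorded bounds sum to at least $\Omega/16-n\ge\Omega/32$. ∎

**Lemma B.3.** *Replace coordinate $i$ by $w_i$ binary copies, and give each $k$-set of copies the loss of its count vector. The resulting loss is M-convex.*

*Proof.* Let $a\in S\setminus S'$ be a copy of $i$. If $S$ has no more copies of $i$ than $S'$, exchange $a$ for a copy of $i$ in $S'\setminus S$. Neither loss changes. Otherwise, (1) gives a coordinate $j$ with more copies in $S'$ than in $S$. Exchange $a$ for a copy of $j$ in $S'\setminus S$. ∎

**Proof of Theorem 3.2.** First, an instance on $n'$ coordinates can be solved with $O(n'^2\log m)$ evaluations. Apply Lemma B.2 with $d=1$ a total of $O(\log m)$ times. After reflection, the remaining budget satisfies $k<16n'$. Now take any point of the box with sum $k-1$ and find its best completion. By Lemma B.1(a), the lower bound of the completing coordinate can be raised by one. Fewer than $16n'$ such steps finish the instance.

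For the given instance, apply Lemma B.2 with $d=\lceil\sqrt n\rceil$, using this solver for the subproblems. After $O(\log m)$ applications and $O(n^{3/2}\log^2m)$ evaluations, we may reflect so that $k<16n$. The case $k=0$ is trivial.

Take any profile $x$ in the box and set caps $h_i=\max(x_i,1)$. Repeat the following:

1. Find the optimum $y$ in $[0,h]$, using Lemma B.3 and Theorem 3.1.
2. For each $i$ with $y_i<h_i$, replace $w_i$ by $y_i$. This is valid by Lemma B.1(b).
3. Replace every $h_i$ by $\min(2h_i,w_i)$.

The initial caps sum to at most $k+n$. Updated caps satisfy $y_i\le h_i\le2y_i$, so they remain feasible and sum to at most $2k$. Every call therefore involves at most $32n$ copies.

After $t$ updates, $h_i\ge\min(2^t,w_i)$. Once $2^t\ge k$, the caps exclude no profile in the box, and the next call returns $x^*$. There are $O(\log n)$ calls, each costing $O(n^{2-c})$ in expectation and failing with probability at most $(32n)^{-2}$. This gives the stated bounds. ∎
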